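# A Short Proof of Quantized Output Feedback Stabilization by Luenberger Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the data-rate theorem of Wakaiki, Zanma, and Liu for sampled-data linear systems whose output is quantized around the estimate of a Luenberger observer. As in that theorem, a bound on the initial state is known and the observer and feedback gains are stabilizing. The idea is to bound all future outputs of the unforced error system at once. One triangle inequality then carries the bound to the next sampling time. We first treat output quantization and then apply the same induction when the input and the output estimate are also quantized. In both cases the original data-rate conditions and quantization ranges are kept. An example shows that earlier arguments based on a norm of the state error can require more quantization levels.

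## 1. Introduction

A quantizer with finitely many levels can drive a plant to the origin if its range shrinks with the signal that it measures. The range must not shrink too fast, since the signal would then leave it. Ruling out this saturation is the main task in the analysis of the zooming method of Brockett and Liberzon (2000) and Liberzon (2003); see Nair et al. (2007) for a survey of control under data-rate constraints.

Wakaiki et al. (2017, Theorem 4) centered the quantizer at the output estimate of a Luenberger observer. They obtained a data-rate condition that involves only the impulse response from the quantization error to the *output* estimation error. They also gave a variant for deadbeat observers (Theorem 5) and an extension to three quantizers (Theorem 10). Their proof expands the error as a convolution, takes a bound on this convolution as the range, and converts that bound into a recursion. With three quantizers the convolution becomes a double sum. Convergence is then derived from a quadratic Lyapunov function, Young's inequality, and a case distinction for a geometric sum.

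Later studies of related loops follow two routes. Wakaiki et al. (2020, Lemmas 3.5 and 3.6) and Liu et al. (2021) keep the convolution argument for the ranges, but obtain convergence without a Lyapunov function. The second route uses a norm in which the error dynamics contracts. Wakaiki et al. (2020, Corollary 3.13) obtain such a norm by a change of coordinates. Wakaiki (2021) uses the norm $\sup_\ell\lambda^{-\ell}|\Phi^\ell z|$ for a stable matrix $\Phi$, a construction that goes back at least to Rota and Strang (1960), and Liu et al. (2023, Lemma 3.2) apply it to the observer error. This is the work closest to ours. These norm arguments bound the whole state error, however, and their data-rate conditions can be strictly more demanding than the original one.

In this paper, we put the output matrix inside the supremum. The induction hypothesis then has the same form as the hypothesis of the theorem, so it propagates in one step with no loss in the constants. For general Luenberger observers, with one quantizer or three, the exclusion of saturation needs no convolution and no auxiliary norm. Convergence follows from the textbook fact that a stable linear system has a bounded response to a bounded input.

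The stabilization theorems are due to Wakaiki et al. (2017); our contribution is the proof. Its ingredients also have precedents. Constraining all future outputs is the idea behind the maximal output admissible sets of Gilbert and Tan (1991), and Rachik et al. (2004) consider such sets with time-varying bounds. Wakaiki (2022, Lemma 3.1) uses a seminorm of a similar kind for quantized consensus. We are not aware of an earlier use of this device to prove the theorems below.

Section 2 contains the proof for output quantization, and Section 3 the proof for three quantizers. Section 4 compares the data-rate condition with those obtained from norms, and Section 5 concludes.

*Notation and Definitions:* We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $r(\cdot)$ for the spectral radius. The indices $k$ and $\ell$ run over the nonnegative integers, and $0^0=1$.

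A quantizer with center $z_c$, range $E\ge0$, and level $N$ cuts the cube $\{z:|z-z_c|\le E\}$ into equal boxes, $N$ along each axis. It returns the center $q$ of any box that contains its argument $z$. It *saturates* if $z$ lies outside the cube. Otherwise,

$$|z-q|\le \frac{E}{N},\qquad |q-z_c|\le\frac{N-1}{N}E. \tag{1}$$

*Plant:* The system

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t) \tag{2}$$

is sampled with period $h>0$, and its input is constant on each interval $[kh,(k+1)h)$. Put $x_k:=x(kh)$, $y_k:=y(kh)$, $A_d:=e^{Ah}$, and $B_d:=\int_0^he^{As}B\,ds$. The following assumptions are in force throughout.

**Assumption 1** (Initial state bound). We are given $E_{st}>0$ with $|x(0)|\le E_{st}$.

**Assumption 2** (Stabilizing gains). The gains $L$ and $K$ are such that
$$R:=A_d-LC,\qquad \bar R:=A_d-B_dK$$
satisfy $r(R)<1$ and $r(\bar R)<1$.

Such gains exist exactly when $(A_d,B_d,C)$ is stabilizable and detectable.

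For $\gamma\in(0,1)$, we write $z_k=O(\gamma^k)$ if $|z_k|\le cE_{st}\gamma^k$ for all $k$, where $c$ depends only on the plant, the design parameters, and $\gamma$. The closed loop *converges exponentially with rate $\gamma$* if no quantizer ever saturates and the state and its estimate $\hat x_k$ satisfy

$$\sup_{0\le\tau\le h}|x(kh+\tau)|=O(\gamma^k),\qquad \hat x_k=O(\gamma^k). \tag{3}$$

## 2. Output Quantization

We begin with the loop in which only $y_k$ is quantized. The encoder runs a copy of the observer.

### 2.1 Controller

With $q_k$ denoting the quantized output, the controller is

$$\hat x_{k+1}=A_d\hat x_k+B_du_k+L(q_k-\hat y_k),\qquad \hat y_k=C\hat x_k,\qquad u_k=-K\hat x_k,$$

where $\hat x_0=0$ and $u(kh)=u_k$. The error $e_k:=x_k-\hat x_k$ and the estimate obey

$$e_{k+1}=Re_k+L(y_k-q_k),\qquad \hat x_{k+1}=\bar R\hat x_k+L(q_k-\hat y_k). \tag{4}$$

### 2.2 Output Encoding

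The value $q_k$ is produced from $y_k$ by the quantizer with center $\hat y_k$, range $E_k$, and level $N\ge2$. It does not saturate if and only if $|Ce_k|\le E_k$. The initial range is $E_0:=\|C\|E_{st}$, so that $|Ce_0|\le E_0$.

### 2.3 Verification of Bound Sequence $\{E_k\}$

We need one standard fact.

**Lemma 3.** *Let $r(\Phi)<\gamma<1$ and $z_{k+1}=\Phi z_k+w_k$. If $|z_0|\le E_{st}$ and $w_k=O(\gamma^k)$, then $z_k=O(\gamma^k)$.*

**Proof.** Let $|w_k|\le cE_{st}\gamma^k$. The sequence $\zeta_k:=\gamma^{-k}z_k$ satisfies $\zeta_{k+1}=(\Phi/\gamma)\zeta_k+\gamma^{-k-1}w_k$. Hence $|\zeta_k|\le\max\{1,c/\gamma\}E_{st}\sum_{\ell}\|(\Phi/\gamma)^\ell\|$, and the series converges because $r(\Phi/\gamma)<1$. ∎

*General Luenberger Observers:* The main theorem reads as follows.

**Theorem 4** (Wakaiki et al., 2017, Theorem 4). *Under Assumptions 1 and 2, let $M_0,M>0$ and $\rho\in[0,1)$ satisfy*

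$$\|CR^\ell\|\le M_0\rho^\ell,\qquad\|CR^\ell L\|\le M\rho^\ell\qquad\text{for all }\ell. \tag{5}$$

*Let $N>M/(1-\rho)$, and use the ranges*

$$E_1:=\rho M_0E_{st}+\frac MNE_0,\qquad E_{k+1}:=\Big(\rho+\frac MN\Big)E_k\quad(k\ge1). \tag{6}$$

*Then the closed loop converges exponentially with every rate $\gamma$ such that $\max\{r(R),r(\bar R),\rho+M/N\}<\gamma<1$.*

Such rates exist, since the condition on $N$ says that $\rho+M/N<1$.

**Proof.** 1) *No saturation.* Put $S_0:=M_0E_{st}$ and $S_k:=E_k$ for $k\ge1$. We show by induction on $k$ that

$$|CR^\ell e_k|\le\rho^\ell S_k\qquad\text{for all }\ell. \tag{7}$$

For $k=0$ this follows from (5). Suppose that it holds at time $k$. Then $|Ce_k|\le E_k$, by the case $\ell=0$ if $k\ge1$ and by the choice of $E_0$ if $k=0$. So the quantizer does not saturate, and (1), (4), (5), and (6) give

$$|CR^\ell e_{k+1}|\le|CR^{\ell+1}e_k|+\|CR^\ell L\|\frac{E_k}N\le\rho^\ell\Big(\rho S_k+\frac MNE_k\Big)=\rho^\ell S_{k+1}.$$

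2) *Convergence.* By (6), $E_k=O(\gamma^k)$. By (1), both forcing terms in (4) are then $O(\gamma^k)$, and Lemma 3 shows that $e_k$ and $\hat x_k$ are $O(\gamma^k)$. The same follows for $x_k=e_k+\hat x_k$ and for $u(kh)$. Finally,
$$x(kh+\tau)=e^{A\tau}x_k+\Big(\int_0^\tau e^{As}B\,ds\Big)u(kh),$$
and both matrices are bounded for $0\le\tau\le h$. This gives (3). ∎

For $\rho>0$, (7) is a bound on the seminorm $\sup_\ell\rho^{-\ell}|CR^\ell e|$. Replacing $C$ by the identity gives the norm used by Wakaiki (2021) and Liu et al. (2023). Keeping $C$ is what allows the constant $M$ in (5) to enter unchanged.

*Deadbeat Observers:* For completeness we include the deadbeat variant. Its ranges are defined by a finite convolution, so the original argument against saturation is already immediate, and we keep it.

**Theorem 5** (Wakaiki et al., 2017, Theorem 5). *Under Assumptions 1 and 2, let $R^\eta=0$ for some $\eta\ge1$, and put $a_\ell:=\|CR^\ell L\|/N$. Suppose that the $\eta\times\eta$ companion matrix $F$ with first row $(a_0,\dots,a_{\eta-1})$ and ones on the subdiagonal satisfies $r(F)<1$. Use the ranges*

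$$E_{k+1}:=\|CR^{k+1}\|E_{st}+\sum_{\ell=0}^{\min\{k,\eta-1\}}a_\ell E_{k-\ell}.$$

*Then the closed loop converges exponentially with every rate $\gamma$ such that $\max\{r(\bar R),r(F)\}<\gamma<1$.*

**Proof.** If there is no saturation up to time $k$, then (1) and (4) give
$$|Ce_{k+1}|=\Big|CR^{k+1}e_0+\sum_{\ell=0}^kCR^\ell L(y_{k-\ell}-q_{k-\ell})\Big|\le E_{k+1}.$$
Hence saturation never occurs. For $k\ge\eta-1$, the vector $(E_k,\dots,E_{k-\eta+1})^\top$ is multiplied by $F$ at each step, so $E_k=O(\gamma^k)$. Step 2 of the preceding proof now applies. ∎

## 3. Input and Output Quantization

The encoder now has no observer. It receives a quantized output estimate from the controller, and the control input is quantized as well.

### 3.1 Controller

Let $Q_1(\hat y_k)$ and $Q_2(u_k)$ be the quantized estimate and input. The controller is

$$\hat x_{k+1}=A_d\hat x_k+B_du_k+L\big(q_k-Q_1(\hat y_k)\big),\qquad \hat y_k=C\hat x_k,\qquad u_k=-K\hat x_k,$$

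where $\hat x_0=0$ and $u(kh)=Q_2(u_k)$. In terms of the quantization errors
$$v_k:=y_k-q_k,\qquad v_{1,k}:=\hat y_k-Q_1(\hat y_k),\qquad v_{2,k}:=u_k-Q_2(u_k),$$
the counterpart of (4) is

$$e_{k+1}=Re_k+L(v_k-v_{1,k})-B_dv_{2,k},\qquad \hat x_{k+1}=\bar R\hat x_k+L\big(q_k-Q_1(\hat y_k)\big). \tag{8}$$

### 3.2 Output, Estimate, and Input Encoding

The output quantizer has center $Q_1(\hat y_k)$, range $E_k$, and level $N\ge2$. For $i=1,2$, the quantizer $Q_i$ has center $0$, range $E_{i,k}$, and level $N_i\ge2$. The initial ranges are $E_0:=\|C\|E_{st}$ and $E_{1,0}:=E_{2,0}:=0$. We abbreviate $\nu:=(N-1)/N$, $C_1:=C$, and $C_2:=K$.

### 3.3 Verification of Bound Sequence $\{(E_k,E_{1,k},E_{2,k})\}$

**Theorem 6** (Wakaiki et al., 2017, Theorem 10). *Under Assumptions 1 and 2, let $M_0,\dots,M_4>0$ and $0\le\bar\rho\le\rho<1$ satisfy, for all $\ell$ and $i=1,2$,*

$$\begin{gathered}\|CR^\ell\|\le M_0\rho^\ell,\qquad\|C_i\bar R^\ell L\|\le M_i\bar\rho^{\,\ell},\\ \|CR^\ell B_d\|\le M_3\rho^\ell,\qquad\|CR^\ell L\|\le M_4\rho^\ell.\end{gathered} \tag{9}$$

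*Put*

$$\beta_0:=\rho+\frac{M_4}N+\frac{\nu M_1}{N_1},\qquad\beta_1:=\nu\Big(\frac{M_1M_4}{N_1}+\frac{M_2M_3}{N_2}\Big),\qquad F:=\begin{bmatrix}\rho+\beta_0&\beta_1-\rho\beta_0\\1&0\end{bmatrix}.$$

*Suppose that $r(F)<1$, and use the ranges*

$$\begin{aligned}E_1&:=\rho M_0E_{st}+(\beta_0-\rho)E_0,\qquad E_2:=\beta_0E_1+\beta_1E_0,\\E_{k+1}&:=(\rho+\beta_0)E_k+(\beta_1-\rho\beta_0)E_{k-1}\qquad(k\ge2),\\E_{i,k+1}&:=\bar\rho E_{i,k}+\nu M_iE_k\qquad(k\ge0,\ i=1,2).\end{aligned} \tag{10}$$

*Then the closed loop converges exponentially with every rate $\gamma$ such that $\max\{r(R),r(\bar R),r(F)\}<\gamma<1$.*

**Proof.** 1) *The ranges.* Let $G_0:=0$ and $G_{k+1}:=\rho G_k+\beta_1E_k$. Then
$$E_{k+1}=\beta_0E_k+G_k\qquad(k\ge1),$$
because by (10) the sequence $E_{k+1}-\beta_0E_k$ equals $G_1$ at $k=1$ and obeys the same recursion as $G_k$. In particular, all ranges are nonnegative. The sequence
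$$D_k:=\frac{M_4E_{1,k}}{N_1}+\frac{M_3E_{2,k}}{N_2}$$
satisfies $D_0=0$ and $D_{k+1}=\bar\rho D_k+\beta_1E_k$. Since $\bar\rho\le\rho$, we have $D_k\le G_k$, that is,

$$E_{k+1}\ge\beta_0E_k+D_k\qquad(k\ge1). \tag{11}$$

Put $S_0:=M_0E_{st}$ and $S_k:=E_k-E_{1,k}/N_1$ for $k\ge1$. Subtracting $E_{1,k+1}/N_1\le(\rho E_{1,k}+\nu M_1E_k)/N_1$ from (11) yields

$$S_{k+1}\ge\rho S_k+\frac{M_4}NE_k+D_k. \tag{12}$$

For $k=0$, (12) holds with equality by (10).

2) *No saturation.* We show by induction on $k$ that

$$|C_i\bar R^\ell\hat x_k|\le\bar\rho^{\,\ell}E_{i,k}\quad(i=1,2),\qquad|CR^\ell e_k|\le\rho^\ell S_k\qquad\text{for all }\ell. \tag{13}$$

For $k=0$ this follows from $\hat x_0=0$ and (9). Suppose that it holds at time $k$. The case $\ell=0$ shows that $Q_1$ and $Q_2$ do not saturate, so $|v_{i,k}|\le E_{i,k}/N_i$. It also gives
$$|y_k-Q_1(\hat y_k)|\le|Ce_k|+E_{1,k}/N_1\le E_k,$$
where for $k=0$ we use the initial ranges instead. Thus the output quantizer does not saturate either, and (1), (8), (9), (10), and (12) give

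$$\begin{aligned}|C_i\bar R^\ell\hat x_{k+1}|&\le\bar\rho^{\,\ell}\big(\bar\rho E_{i,k}+\nu M_iE_k\big)=\bar\rho^{\,\ell}E_{i,k+1},\\|CR^\ell e_{k+1}|&\le\rho^\ell\Big(\rho S_k+\frac{M_4}NE_k+D_k\Big)\le\rho^\ell S_{k+1}.\end{aligned}$$

3) *Convergence.* For $k\ge2$ we have $(E_{k+1},E_k)^\top=F(E_k,E_{k-1})^\top$, so $E_k=O(\gamma^k)$. By (11), $D_k=O(\gamma^k)$, and hence $E_{i,k}=O(\gamma^k)$. All forcing terms in (8) are therefore $O(\gamma^k)$. By Lemma 3, so are $e_k$ and $\hat x_k$, and then $x_k$ and $u(kh)=-K\hat x_k-v_{2,k}$. The formula for $x(kh+\tau)$ in the proof of Theorem 4 gives (3). ∎

**Remark 7.** The condition $r(F)<1$ is equivalent to $\beta_0+\beta_1/(1-\rho)<1$. Indeed, the characteristic polynomial $p(z)=(z-\rho)(z-\beta_0)-\beta_1$ of $F$ is negative at $\rho$, and its roots have a positive sum. Hence $r(F)$ is the root to the right of $\rho$, and it is less than $1$ exactly when $p(1)>0$.

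## 4. Comparison of Data-Rate Conditions

We show that the norm arguments cited in the Introduction do not already give Theorem 4. Take

$$A_d=\begin{bmatrix}2&0\\0&\lambda\end{bmatrix},\quad B_d=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&\kappa\end{bmatrix},\quad L=K^\top=\begin{bmatrix}3/2\\0\end{bmatrix},$$

with $0<\lambda<1$. These matrices arise from (2) with $h=1$, $A=\operatorname{diag}(\log2,\log\lambda)$, and a suitable $B$. Both $R$ and $\bar R$ are triangular with eigenvalues $1/2$ and $\lambda$. Since $RL=L/2$, we have $CR^\ell L=(3/2)2^{-\ell}$. In each of the two cases below, (5) holds with $\rho=1/2$, $M=3/2$, and some $M_0$. Theorem 4 therefore applies with $N=4$.

First let $\lambda=1/4$ and $\kappa\ne0$, so that the plant is controllable and observable. Liu et al. (2023, eq. (15)) require $N>\Gamma\|L\|\|C\|/(1-\theta)$, where $\|R^\ell\|\le\Gamma\theta^\ell$. Since $\Gamma\ge1$ and $\theta\ge1/2$, this forces $N>3(1+|\kappa|)$, which is unbounded in $\kappa$.

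Next let $\lambda=0.99$ and $\kappa=0$, so that the slow mode is unobservable. A one-step contraction estimate in a norm $|\cdot|_*$ on the state space leads to the condition $\|R\|_*+\|C\|_*\|L\|_*/N<1$ on the induced norms, as in Wakaiki et al. (2020, Corollary 3.13). For every such norm, $\|R\|_*\ge0.99$ and $\|C\|_*\|L\|_*\ge|CL|=3/2$. This condition thus forces $N>150$.

## 5. Conclusion

We reproved the stabilization theorems of Wakaiki et al. (2017) with their original hypotheses and ranges. For general Luenberger observers, saturation is excluded by a one-step induction on a bound for all future outputs of the unforced system. The loop then consists of two stable linear systems with exponentially decaying inputs, which gives convergence together with an explicit interval of admissible rates.
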